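# A Short Proof of the Runtime Bound for a Coevolutionary Algorithm on Level Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Level games are a class of games containing every exact potential game. Hevia Fajardo, Toutouh, Hemberg, O'Reilly and Lehre (FOGA 2025) bounded the expected number of payoff evaluations that a coevolutionary algorithm spends before it reaches a Nash equilibrium of such a game. Their argument rests on the level-based theorem, whose known proofs run to several pages. We prove their bound from first principles, using one estimate of the binomial generating function and one telescoping sum. The proof recovers the explicit constant under the original assumptions. It also improves the leading factor from $16/\delta^2$ to $32/\delta$, where $1/2+\delta$ is a lower bound on the probability that mutation does not lose a level.

**CCS Concepts:** Theory of computation → Evolutionary algorithms.

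**Keywords:** coevolution, potential games, runtime analysis, drift analysis

## 1 Introduction

In a potential game [10], a single function records what any player gains by deviating alone. Pure Nash equilibria can therefore be found by optimisation. When only payoffs can be queried, coevolutionary algorithms are natural candidates for this task.

Hevia Fajardo et al. [7] proposed such an algorithm, the NCP-CoEA. Their main result [7, Theorem 4.2] bounds its expected runtime on *level games*, and their other upper bounds are applications of it. Their proof checks the conditions of the level-based theorem of Corus et al. [2], which does the probabilistic work. That work is to show that a new level is discovered, that its first few members survive and multiply, and that it is rarely lost afterwards.

In this work we obtain all three facts from one inequality. Roughly, if $X$ individuals lie above some level now and $X'$ do so one generation later, then

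$$\mathrm E\big[e^{-\theta X'}\big]\le e^{-r\theta X}$$

for some $r>1$ and all small $\theta>0$. Consider a sum of exponentials whose rates form a geometric sequence with ratio $r$. One generation shifts this sum by one term, so its drift telescopes. This observation replaces the analysis of logarithms of binomial variables in earlier proofs.

Section 2 reviews those proofs, and Section 3 describes the algorithm. Section 4 states and proves the runtime bound, and Section 5 concludes. Appendix A concerns the wording of the definition of level games and is not used in the proof.

## 2 Related Work

**Level-based theorems.** Lehre [8] extended the fitness-level method to non-elitist populations, and Dang and Lehre [3] sharpened it. The closest proof to ours is that of Corus et al. [2]. It applies additive drift to the sum of a logarithmic and an exponential distance function, each joined across levels as a "level function". It needs a lower bound on the expected logarithm of a shifted binomial variable, an exponential moment bound, and a lemma that removes the conditioning on not losing the current level. It also treats empty and non-empty levels separately, and modifies the process at the last level.

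Doerr and Kötzing [4] gave a modular proof with near-linear dependence on $1/\delta$. It uses the drift of $x\ln x$ for small subpopulations, additive drift with overshooting, and Freedman's inequality for large subpopulations. Lehre [9] adapted the proof of [2] to two coevolving populations, with a linear distance in place of the logarithm and a bound that is cubic in the population size. Eremeev [5] bounded the expected proportions of fit individuals under tournament selection by linear recurrences, which do not capture the growth due to selection.

**Ideas used here.** From [2, 3, 8] we take the threshold $\gamma_0\lambda$ for an established level, the use of additive drift [6], and the charging of rare fallbacks against the drift. An exponential term weighted by the waiting time for a new level also appears in [2], as does our inequality (3) with $r=1$. Iterating a generating function is the classical method for branching processes [1], and imitating a logarithm by a sum of exponentials is a discrete form of Frullani's integral. Our contribution is to use such a telescoping sum as the distance function, with one separate summand for each level. We know of no earlier level-based proof that does this.

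## 3 Preliminaries

We write $[n]:=\{1,\dots,n\}$. A population $P$ is a vector of $\lambda$ strategy profiles, and $|P\cap A|$ is the number of its entries that lie in $A$.

**Games.** A game $G$ has $I$ players, a finite set $S=S_1\times\dots\times S_I$ of strategy profiles, and payoffs $u_i:S\to\mathbb R$. Two profiles are compared by letting the players switch from the first to the second, one at a time, and adding up their losses.

**Definition 3.1 ([7]).** For $\sigma=(s_1,\dots,s_I)$ and $\sigma'=(s'_1,\dots,s'_I)$, let

$$\Delta(\sigma,\sigma'):=\sum_{i=1}^I\big(u_i(s'_1,\dots,s'_{i-1},s_i,\dots,s_I)-u_i(s'_1,\dots,s'_i,s_{i+1},\dots,s_I)\big).$$

We write $\sigma\triangleright_G\sigma'$ if $\Delta(\sigma,\sigma')>0$.

One comparison costs at most $2I$ payoff evaluations. If the players switch in the reverse order, the sum becomes $-\Delta(\sigma',\sigma)$.

**Algorithm.** The algorithm combines binary tournaments with a randomised mutation operator $\mathrm{mut}:S\to S$.

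> **Algorithm 1** NCP-CoEA [7]
>
> 1. Draw the $\lambda$ members of $P_0$ independently and uniformly from $S$.
> 2. For $t=0,1,2,\dots$, create each member of $P_{t+1}$ independently as follows.
>    - Draw $\sigma_1$ and $\sigma_2$ independently and uniformly from $P_t$.
>    - The *parent* is $\sigma_1$ if $\sigma_1\triangleright_G\sigma_2$, and $\sigma_2$ otherwise.
>    - The new member is obtained by applying $\mathrm{mut}$ to the parent.

### 3.1 Additive Drift

We need the following standard fact, and include its proof.

**Lemma 3.2 (Additive drift [6]).** *Let $\tau$ be the first time a finite Markov chain $(P_t)$ enters a target set. Let $c>0$, and let $\Phi$ map states to $[0,M]$. If $\mathrm E[\Phi(P_{t+1})\mid P_t=P]\le\Phi(P)-c$ for every state $P$ outside the target, then $\mathrm E[\tau]\le M/c$.*

**Proof.** Summing over the first $t$ steps gives $0\le \mathrm E[\Phi(P_{\min\{t,\tau\}})]\le M-c\,\mathrm E[\min\{t,\tau\}]$. Let $t\to\infty$. □

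## 4 Runtime Analysis

A *level game* comes with a partition of $S$ into non-empty levels $A_1,\dots,A_m$, where $A_m$ consists of Nash equilibria. The levels are ordered by $\triangleright_G$: if $\sigma$ lies in a higher level than $\sigma'$, then $\sigma\triangleright_G\sigma'$ for every order of the players. Taking the reverse order shows that $\sigma'\triangleright_G\sigma$ fails. Hence *a tournament between different levels is won by the higher one*. This is the only property of the game that we use.

(The text of [7] spells out the ordering for consecutive levels, while its proof uses it for all pairs. The two agree whenever $\triangleright_G$ is transitive, as in exact potential games. Appendix A shows that the consecutive condition alone does not imply the bound.)

Let $A_{\ge j}:=A_j\cup\dots\cup A_m$. We take $m\ge2$, as otherwise the runtime is zero. The assumptions are those of [7].

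**Assumption 1.** *For $j\in[m-1]$ and $\sigma\in A_{\ge j}$, we have $\Pr[\mathrm{mut}(\sigma)\in A_{\ge j+1}]\ge h_j>0$.*

**Assumption 2.** *For $j\in[m-1]$ and $\sigma\in A_j$, we have $\Pr[\mathrm{mut}(\sigma)\in A_{\ge j}]\ge p_0=1/2+\delta$, where $\delta>0$.*

**Assumption 3.** *With $\gamma_0:=1-1/(2p_0)$ and $z_j:=\gamma_0^2h_j$,*

$$\lambda\ge\frac{32p_0}{(2p_0-1)^3}\ln\left(\frac{128m}{\min_j z_j}\right).$$

The further requirement $\lambda=O(\log m)$ in [7] will not be needed. Put

$$N:=\gamma_0\lambda,\qquad r:=1+\delta/2.$$

Since $\gamma_0=\delta/p_0$, the factor before the logarithm in Assumption 3 equals $4/(\gamma_0\delta^2)$. The assumptions therefore give, for all $j\in[m-1]$,

$$\sqrt{z_j}\le\gamma_0\le2\delta\le1,\qquad \delta\lambda\ge4,\qquad e^{-\delta^2N/4}\le\frac{z_j}{128m}.\tag{1}$$

For a population $P$ and $0\le j<m$, let $X_j:=|P\cap A_{\ge j+1}|$ be the number of individuals above level $j$. Let $X'_j$ be the same count in the next generation. If $P$ has no member in $A_m$, then

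$$\lambda=X_0\ge X_1\ge\dots\ge X_{m-1}=0.$$

So exactly one $j\in[m-1]$ satisfies $X_j<N\le X_{j-1}$. We call it the *frontier*. The following lemma describes the effect of one generation.

**Lemma 4.1.** *Fix a population $P$ with no member in $A_m$. Let $j\in[m-1]$ and $0<\theta\le\delta/2$. Then*

*(a) $\mathrm E\big[e^{-\theta X'_j}\big]\le e^{-r\theta\min\{X_j,N\}}$;*

*(b) $\mathrm E\big[e^{-\theta X'_j}\big]\le e^{-\theta X_j}\,e^{-\theta\lambda z_j/2}$ if $j$ is the frontier.*

**Proof.** The variable $X'_j$ is binomial with $\lambda$ trials. Let $\mu$ be its mean. Then

$$\mathrm E\big[e^{-\theta X'_j}\big]=\big(1-(1-e^{-\theta})\mu/\lambda\big)^\lambda\le e^{-(1-e^{-\theta})\mu}.$$

We have $1-e^{-\theta}\ge\theta-\theta^2/2\ge\theta(1-\delta/4)$ and $(1+\delta)(1-\delta/4)\ge r$. Hence

$$\mathrm E\big[e^{-\theta X'_j}\big]\le e^{-r\theta y}\qquad\text{whenever }\ \mu\ge(1+\delta)y\ge0.\tag{3}$$

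It remains to bound $\mu$. The parent lies above level $i$ if either contestant does. With $\gamma:=\min\{X_i,N\}/\lambda\le\gamma_0$, this has probability at least

$$1-(1-\gamma)^2\ge(2-\gamma_0)\gamma=(1+\delta)\gamma/p_0.\tag{2}$$

For (a), use (2) with $i=j$. No parent lies in $A_m$, so Assumption 2 applies and gives $\mu\ge(1+\delta)\min\{X_j,N\}$. Now apply (3).

For (b), also use (2) with $i=j-1$, where $\gamma=\gamma_0$. Assumption 1 gives

$$\mu\ge(1+\delta)\lambda\gamma_0h_j/p_0=(1+\delta)\lambda z_j/\delta.$$

So (3) holds with $y=\max\{X_j,\lambda z_j/\delta\}$, and $ry=y+\delta y/2\ge X_j+\lambda z_j/2$. □

We can now prove the main theorem. Its second line is the bound of [7, Theorem 4.2].

**Theorem 4.2.** *Run Algorithm 1 on a level game under Assumptions 1, 2 and 3. Let $T:=\min\{2It\lambda : |P_t\cap A_m|>0\}$ and*

$$\ell_j:=\ln\left(\frac{6\delta\lambda}{4+z_j\delta\lambda}\right).$$

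*Then, from any initial population,*

$$\begin{aligned}\mathrm E[T]&\le\frac{32I}{\delta}\sum_{j=1}^{m-1}\left(\lambda\ell_j+\frac1{z_j}\right)\\&\le\frac{16I}{\delta^2}\sum_{j=1}^{m-1}\left(\lambda\ell_j+\frac1{z_j}\right).\end{aligned}$$

*For constant $\delta$, this is $O\big(mI\lambda\ln\lambda+mI/\min_jz_j\big)$.*

The idea is to give each level $j$ a sum of exponentials in $X_j$, which is switched off while $X_j\ge N$. At the frontier this sum loses its last term in expectation. Above the frontier it does not grow in expectation, and below the frontier it is rarely switched back on.

**Proof.** For $j\in[m-1]$, set

$$\theta_j:=\frac{\delta}{4+z_j\delta\lambda},\qquad L_j:=\left\lceil\frac{3\ell_j}{\delta}\right\rceil,\qquad w_j:=\frac{2}{\theta_j\lambda z_j}=2+\frac{8}{\delta\lambda z_j},$$

and define

$$f_j(x):=(w_j+1)\,e^{-\theta_jx}+\sum_{k=1}^{L_j}e^{-\theta_jx/r^k}.$$

Let $g_j(x):=f_j(x)$ for $x<N$, and $g_j(x):=0$ for $x\ge N$. Our distance function is

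$$\Phi(P):=\sum_{j=1}^{m-1}g_j(X_j).$$

*Size.* We have $0\le g_j(x)\le f_j(x)\le f_j(0)$ for all $x\ge0$. From (1) and $\ln y\le y-1$,

$$1<\ln3\le\ell_j\le\ln6+2\ln\big(1/\sqrt{z_j}\big)\le2/\sqrt{z_j}.$$

Since (1) also gives $2\le1/\delta\le2/\sqrt{z_j}$ and $\delta\lambda\ge4$, we obtain

$$f_j(0)\le4+\frac{3\ell_j}{\delta}+\frac8{\delta\lambda z_j}\le\frac8\delta\left(\ell_j+\frac1{\lambda z_j}\right)\le\frac{34}{z_j}.\tag{4}$$

*Drift.* Fix $P$ with no member in $A_m$. All rates in $f_j$ are at most $\delta/4$, so Lemma 4.1 applies to every term. We consider each summand of $\Phi$ on its own.

1. **$j$ is the frontier.** Apply Lemma 4.1(b) to the first term of $f_j$, noting that $(w_j+1)e^{-1/w_j}\le w_j$. Apply Lemma 4.1(a) to the other terms, which lowers each index $k$ by one. This gives
$$\mathrm E[g_j(X'_j)]\le w_je^{-\theta_jX_j}+\sum_{k=0}^{L_j-1}e^{-\theta_jX_j/r^k}=g_j(X_j)-e^{-\theta_jX_j/r^{L_j}}.$$
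Since $\ln r\ge\delta/3$, we have $r^{L_j}\ge e^{\ell_j}=6\lambda\theta_j$. The subtracted term is therefore at least $e^{-1/6}\ge5/6$.

2. **$j$ is above the frontier.** Here $X_j<N$, so Lemma 4.1(a) gives
$$\mathrm E[g_j(X'_j)]\le f_j(rX_j)\le f_j(X_j)=g_j(X_j).$$

3. **$j$ is below the frontier.** Here $X_j\ge N$, so $g_j(X_j)=0$. Markov's inequality and Lemma 4.1(a) with $\theta=\delta/2$ give
$$\Pr[X'_j<N]\le e^{\theta N}e^{-r\theta N}=e^{-\delta^2N/4}.$$
By (1) and (4), $\mathrm E[g_j(X'_j)]\le\frac{34}{z_j}\cdot\frac{z_j}{128m}\le\frac1{3m}$.

Adding over $j$, the distance $\Phi$ falls by at least $5/6-1/3=1/2$ in expectation. By Lemma 3.2 and (4),

$$\mathrm E[T]\le2I\lambda\cdot2\sum_{j=1}^{m-1}f_j(0)\le\frac{32I}{\delta}\sum_{j=1}^{m-1}\left(\lambda\ell_j+\frac1{z_j}\right).$$

The remaining claims follow from $\delta\le1/2$, which gives both $32/\delta\le16/\delta^2$ and $\ell_j\le\ln\lambda$. □

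The direct proof also closes a small gap. With these parameters, the level-based theorem requires

$$\lambda\ge\frac4{\gamma_0\delta^2}\ln\left(\frac{128m}{\delta^2\min_jz_j}\right).$$

Assumption 3 lacks the factor $\delta^2$ inside the logarithm, so it is slightly weaker than the condition invoked in [7]. Theorem 4.2 shows that it suffices as stated.

## 5 Conclusion

We proved the runtime bound for the NCP-CoEA on level games from one generating-function estimate and additive drift. Discovery, survival and growth of a new level are covered by a single telescoping calculation. Because the distance function is a plain sum over levels, linearity of expectation replaces both the level functions and the conditioning argument of [2].

The theorems of [2, 4] cover more algorithms, including those with crossover, and we have not reproved them in that generality. Our proof uses two features of the present algorithm: the growth in Lemma 4.1(a) holds on all levels at once, and the probability of passing the frontier is at least $(1+\delta)z_j/\delta$. It would be interesting to see how far telescoping sums also shorten the analysis of two coevolving populations [9].

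## A Ordering Only Consecutive Levels

The following example shows that the bound of [7] would be false if only consecutive levels had to be ordered.

Let $S=\{0,\dots,n\}\times\{0,1\}$ with $n\ge3$, and define

$$u_1(a,0)=a,\quad u_1(a,1)=-a,\quad u_2(a,1)=0,\quad u_2(a,0)=\begin{cases}-1&\text{if }a\in\{0,n\},\\ n&\text{otherwise.}\end{cases}$$

Take $m=2n+2$ singleton levels in the order

$$(0,0),(1,0),\dots,(n,0),(n,1),(n-1,1),\dots,(0,1).$$

Each step is a strict improvement by one player, so consecutive levels are ordered for either order of the players. The last profile is a Nash equilibrium. However, for $0<a<n$,

$$\Delta\big((0,0),(a,1)\big)=n-a>0,\qquad\Delta\big((a,1),(0,0)\big)=1-a\le0,$$

so $(0,0)$ wins every tournament against $(a,1)$.

Let mutation move up one level with probability $3/5$, staying put in $A_m$, and return $(0,0)$ otherwise. Assumptions 1 and 2 hold with $h_j=p_0=3/5$. Take the least $\lambda$ allowed by Assumption 3, so that $20\le\lambda=O(\log n)$. The bound would then be polynomial in $n$.

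Let $q_t(a)$ be the probability that a given member of $P_t$ equals $(a,1)$. Uniform initialisation gives $q_0(a)=1/m$, and $q_1(a)\le2/m$ for $a\ge1$.

Now let $t\ge1$ and $2\le a<n$. The only possible parent of $(a-1,1)$ is $(a,1)$. It is selected only if one contestant is $(a,1)$ and the other is not $(0,0)$. The contestants are the same member with probability $1/\lambda$. Otherwise the other contestant was reset to $(0,0)$ with probability $2/5$, independently of the first. Hence

$$q_{t+1}(a-1)\le\tfrac35\cdot2\,q_t(a)\left(\tfrac35+\tfrac1\lambda\right)\le0.8\,q_t(a).$$

It follows that $q_t(1)\le0.8^{t-1}\cdot2/m$ for $1\le t<n$, and $q_t(1)\le0.8^{n-2}$ for $t\ge n$.

The target $(0,1)$ is either present initially or first created from $(1,1)$. By a union bound, it appears within $t$ generations with probability at most $\lambda(12/m+t\cdot0.8^{n-2})$. This is $o(1)$ for $t=\lfloor1.2^n\rfloor$, so $\mathrm E[T]=\Omega(1.2^n)$.
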